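# Barely Better Than a Constant: A Logarithmic Regret Law for Regression-Based Credit in Sequential Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

COSAC trains a sequential team by regressing the shared reward on action features and computing counterfactual credit from the fit. Its bias guarantee needs an accurate fit, which is impossible for rewards as simple as unanimity or majority. We ask what an inaccurate fit costs over a whole training run, given that it is recomputed on-policy after every update. We answer in the large-batch limit with natural-gradient updates. Let $\varepsilon\le 1/2$ be the least uniform error with which the features approximate a pass/fail reward, and let $\ell=\log\frac1{1-2\varepsilon}$. For every such reward and every feature space, the worst-case cumulative regret from success probability $1/2$ lies between $\ell-\log(1+\ell)-13$ and $2\ell+\log2$. Both leading constants are attained. Thus the interaction order needed for bounded regret is exactly the threshold degree of the reward, and with $d$ indicator features the worst-case regret is either $O(d\log d)$ or infinite. For real-valued rewards, the same quantity governs the length of training plateaus. We also determine which interaction structures guarantee convergence for all monotone transformations of representable rewards. Agent-wise features do, while pairwise features can fail with four agents.

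## 1 Introduction

A sequential team acts in a fixed order and receives one reward. COSAC (Deshmukh et al., 2026) fits this reward with a sum of per-agent terms, optionally adding interactions. It then credits each agent with the change its action causes in the expected fitted reward.

The existing analysis concerns a single batch and bounds the credit's bias through the residual of the fit. It says little about tasks that pass or fail as a whole. If all $K$ agents must be correct, the best additive model has uniform error $\frac12-\frac1{2K}$, hardly better than the constant $\frac12$. For majority, reducing the error to $1/3$ takes interactions of order $\Omega(K)$ (Paturi, 1992). Yet Deshmukh et al. observe good learning on a consensus reward with agent-wise features, and they list the growth of interaction features as a limitation.

This suggests a question about the feedback between fitting and acting: *how good must the reward model be for the team to learn, and how much does its error slow learning?* For pass/fail rewards, any improvement over a constant is enough. The cost is the logarithm of the reciprocal of that improvement.

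**Our contributions.**

1. **A regret law for pass/fail rewards.** We determine the worst-case regret of each reward and feature space within a factor of two, up to lower-order terms (Theorem 3). No bound in terms of $\varepsilon$ alone can remove this factor.

2. **The interaction order that learning needs.** Worst-case regret is finite exactly when the features can separate successes from failures. Agent-wise features learn every weighted vote with regret $O(K\log K)$, which is tight. Passing two weighted votes at once can require order $\Omega(K)$ (Corollary 4).

3. **Plateaus for arbitrary rewards.** The longest stall at a level between two reward values is governed by $\ell$ of the corresponding superlevel set (Theorem 6).

4. **When richer features hurt.** Convergence holds for every monotone transformation of a representable reward if and only if each agent belongs to one interaction group or to all of them (Theorem 7).

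## 2 Background

**Regime.** We use the bandit model of Deshmukh et al. with a fixed context. Each of $K$ agents has a finite action set containing $0$ and $1$. Agent $k$ draws $a_k\sim\pi_k(\cdot\mid a_{<k})$ from a tabular policy. The joint policy $\pi$ can therefore be any distribution on the joint-action set $\mathcal A$. A *start* is an initial joint policy with full support.

**Notation.** The mean reward is $f:\mathcal A\to\mathbb R$, and $J=\mathbb E_\pi f$. The features span a $d$-dimensional space $\mathcal F$ of functions on $\mathcal A$ that contains the constants. *Order-$r$* features span the sums of functions of at most $r$ agents' actions. *Agent-wise* means $r=1$. Logarithms are natural.

**Fit and update.** As the numbers of rollouts and continuations grow with the ridge parameter fixed, COSAC's fit and credits converge to
$$
\hat f=\arg\min_{g\in\mathcal F}\mathbb E_\pi(f-g)^2,
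\qquad
\hat A_k=\mathbb E_\pi[\hat f\mid a_{\le k}]-\mathbb E_\pi[\hat f\mid a_{<k}].
$$
We let each agent take the natural-gradient step $\pi_k\propto\pi_ke^{\eta\hat A_k}$ (Kakade, 2001), where the original algorithm uses PPO. As $\eta\to0$, this gives $\frac d{dt}\log\pi_k=\hat A_k$. The credits telescope, so
$$
\frac d{dt}\log\pi_t(a)=\hat f_t(a)-J_t. \tag{1}
$$
We call (1) the *COSAC flow*. It does not depend on the execution order. Its cumulative training regret is
$$
\mathrm{Reg}(\pi_0)=\int_0^\infty(\max f-J_t)\,dt .
$$

**Roadmap.** Section 3 reviews prior approaches and records what refitting preserves. Section 4 states the results, and Section 5 works through examples. The main proofs are in Appendices B–E.

## 3 Learning from a Misspecified Reward Model

### 3.1 The convergence problem and prior approaches

The flow (1) is also the natural gradient of the log-linear family $\{\pi\propto\pi_0e^g:g\in\mathcal F\}$, so three standard analyses are relevant.

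The first bounds suboptimality by an optimization term plus an approximation term (Agarwal et al., 2021; Alfano and Rebeschini, 2022). The approximation term does not vanish with time, so this gives no finite regret bound.

The second replaces accuracy by ordering. Mei et al. (2023) characterize convergence of a natural-gradient method based on the unweighted projection of the reward. That projection is fixed throughout training. COSAC's projection changes with the policy, and its ranking of actions can change too.

The third bounds instantaneous progress by a squared margin, as in perceptron and boosting arguments. For pass/fail rewards it yields $\dot J\ge(1-2\varepsilon)^2J^2(1-J)^2$. The resulting time bound is of order $e^{2\ell}$. We show that the true order is $\ell$.

### 3.2 What refitting preserves

**Definition 1 (Log-margin).** For a nonconstant $f:\mathcal A\to\{0,1\}$, put
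$$
\varepsilon=\min_{g\in\mathcal F}\|f-g\|_\infty,\qquad \gamma=1-2\varepsilon,\qquad \ell(f)=\log(1/\gamma)\in[0,\infty].
$$

The log-margin is zero when $f\in\mathcal F$. It is finite exactly when some member of $\mathcal F$ is positive on all successes and negative on all failures.

A *basis* is a set $B$ of $d$ joint actions on which members of $\mathcal F$ can take arbitrary values. Write $I_Bf$ for the member of $\mathcal F$ that agrees with $f$ on $B$.

**Lemma 2 (Basic properties).** *For every real-valued reward:*

*(a) The fit is a convex combination $\hat f=\sum_Bw_BI_Bf$, where $w_B\propto\mu_B\prod_{a\in B}\pi(a)$ and $\mu_B>0$ does not depend on $\pi$. Hence $\hat f$ is bounded uniformly in $\pi$, and the flow exists for all time with full support.*

*(b) We have $\log(\pi_t/\pi_0)\in\mathcal F$ and $\dot J=\mathrm{Var}_\pi(\hat f)\in[0,\mathrm{Var}_\pi(f)]$. For every $g\in\mathcal F$,*
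$$
\frac d{dt}\mathbb E_{\pi_t}g=\mathbb E_{\pi_t}[(f-J_t)g]. \tag{2}
$$

*(c) For a policy $\pi^\circ$ with smaller support, define the flow by restricting $f$ and $\mathcal F$ to that support. If a sequence of starts converges to $\pi^\circ$, their flows converge to its flow uniformly on bounded time intervals.*

Identity (2) drives the upper bounds. However biased the credits are, every feature mean moves at the velocity that exact credit would give it at the current policy.

## 4 Theoretical Analysis

### 4.1 Pass/fail rewards

Define the worst-case regret $\mathcal R=\sup\{\mathrm{Reg}(\pi_0):J_0=1/2\}$, with the supremum over starts.

**Theorem 3 (Regret law).** *Let $f:\mathcal A\to\{0,1\}$ be nonconstant, let $\mathcal F$ be any feature space, and put $\ell=\ell(f)$.*

*(i) From every start,*
$$
\log\frac1{J_0}\ \le\ \mathrm{Reg}(\pi_0)\ \le\ \underbrace{\log\frac1{J_0}}_{\text{regret of exact credit}}+\underbrace{\frac{\ell}{J_0}}_{\text{cost of the fit}} .
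$$

*(ii) If $\ell=\infty$, then $\mathcal R=\infty$. Otherwise,*
$$
\ell-\log(1+\ell)-13\ \le\ \mathcal R\ \le\ 2\ell+\log 2 .
$$

*(iii) With binary actions and agent-wise features, $\mathcal R/\ell\to1$ for unanimity and $\mathcal R/\ell\to2$ for majority ($K$ odd) as $K\to\infty$.*

The bounds involve neither the number of agents nor the conditioning of the regression. The lower bound holds for each reward and feature space separately.

The logarithm appears because the success rate is a poor measure of progress. It can stay almost flat while the mean of a separating score changes geometrically. That score has range of order $1/\gamma$ times its margin, so the flat phase lasts only $O(\log(1/\gamma))$.

For binary actions, the *threshold degree* of $f$ is the least degree of a polynomial that is positive on successes and negative on failures (Minsky and Papert, 1969). A *weighted vote* is a reward of threshold degree one.

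**Corollary 4 (Required interaction order).**

*(a) If $\mathcal F$ is spanned by indicator functions, then either $\mathcal R=O(d\log d)$ or $\mathcal R=\infty$.*

*(b) With binary actions and order-$r$ features, $\mathcal R<\infty$ if and only if $r$ is at least the threshold degree of $f$.*

*(c) With agent-wise features, the largest $\mathcal R$ among weighted votes is $\Theta(K\log K)$.*

*(d) Some conjunctions of two weighted votes have $\mathcal R=\infty$ unless $r=\Omega(K)$.*

Logarithmic dependence also survives constant step sizes if the step is implicit. Fix $\eta\in(0,1]$. Let $\pi_{n+1}\propto\pi_ne^g$, with $g\in\mathcal F$, be the policy that has the same feature means as $\pi_n(1+\eta(f-J_n))$. This is the Euler step for (2), and it agrees with (1) to first order in $\eta$.

**Proposition 5 (Constant steps).** *For a nonconstant pass/fail reward, these iterates exist and satisfy*
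$$
\eta\sum_{n\ge0}(1-J_n)\le1+\frac32\Big(\log\frac1{J_0}+\frac{\ell}{J_0}\Big).
$$

### 4.2 Plateaus for arbitrary rewards

Let $f:\mathcal A\to[0,1]$. Take a level $v\in(\min f,\max f)$ with $\Delta=\min_a|f(a)-v|>0$. Let $T_v$ be the supremum over starts of the time spent with $|J_t-v|\le\Delta/2$, and put $\ell_v=\ell(\mathbf 1[f>v])$.

**Theorem 6 (Plateau law).** *There are absolute constants $c_0,C_0>0$ such that*
$$
c_0\ell_v-C_0\log\frac2\Delta\ \le\ T_v\ \le\ \frac4\Delta(\ell_v+2).
$$
*In particular, $T_v$ is finite if and only if $\ell_v$ is finite.*

To pass the level $v$, the features need only be able to tell which joint actions lie above it. Their accuracy on either side is irrelevant.

### 4.3 Which interaction structures are safe

Say that $\mathcal F$ *ranks* $f$ if $f=h\circ g$ for some $g\in\mathcal F$ and nondecreasing $h$. Clipping, rounding and thresholding a representable score all give ranked rewards. For these, every $\ell_v$ is finite, so Theorem 6 shows that $J_t$ converges to a value of $f$. It remains to decide whether that value is the largest.

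Suppose $\mathcal F$ consists of the sums $\sum_Cg_C(a_C)$ over a family of *groups* $C\subseteq\{1,\dots,K\}$. The groups cover all agents, and none contains another. They form a *sunflower* if each agent lies in exactly one group or in all groups.

**Theorem 7 (Safe interaction structures).** *If the groups form a sunflower, then $J_t\to\max f$ for every ranked reward and every start. Otherwise, for every $\zeta>0$, there are a ranked reward with $\min f=0$ and $\max f=1$, and a nonempty open set of starts, such that $J_t\le\zeta$ for all $t$.*

Agent-wise features are safe, as are disjoint subteams and subteams that share one coordinator. Neighboring pairs along a chain of four agents are unsafe, and so are all pairs among three or more agents.

This contrasts with pass/fail rewards. There, enlarging $\mathcal F$ cannot increase $\ell$, so it can at most double $\mathcal R$, up to lower-order terms.

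## 5 Examples

### 5.1 Voting rewards

The table uses binary actions and agent-wise features. In every row the best model is nearly as inaccurate as a constant.

| Reward | Best uniform error $\varepsilon$ | Worst-case regret $\mathcal R$ |
|---|---|---|
| Unanimity | $\frac12-\frac1{2K}$ | $(1+o(1))\log K$ |
| Majority | $\frac12-\frac1{K+1}$ | $(2+o(1))\log K$ |
| Hardest weighted vote | $\frac12-2^{-\Theta(K\log K)}$ | $\Theta(K\log K)$ |
| $(a_1\vee a_2\vee a_3)\wedge(a_4\vee a_5\vee a_6)$ | $\frac12$ | $\infty$ |

**The role of sequential dependence.** In the last row, a full-support law on the successes can give all six agents any common marginal in $(1/3,1)$. On the failures, the range is $(0,1/2)$. Choose $2/5$ for both. Every proper mixture of the two laws has $\mathrm{Cov}(f,a_k)=0$ for all $k$, so all credits vanish forever.

This cannot happen from a start in which the agents act independently. Such a policy stays a product by Lemma 2(b). For any monotone pass/fail reward, (2) and the Efron–Stein inequality give
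$$
\frac d{dt}\sum_k\mathbb Ea_k=\sum_k\mathbb E\,\mathrm{Var}(f\mid a_{-k})\ge J(1-J).
$$
Hence $\mathrm{Reg}(\pi_0)\le K/J_0$.

### 5.2 A four-agent team harmed by pairwise features

Let $s=a_1+a_2+a_3$ and $M>18$. Define $f$ by the table below, and let $\bar g=18-4(3-s)^2+a_4(19-18s)$.

| $2s+a_4$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $f$ | 0 | 1 | 2 | 3 | 14 | 16 | 18 | $M$ |
| $\bar g$ | −18 | 1 | 2 | 3 | 14 | −3 | 18 | −17 |

Action $1$ is strictly dominant for every agent. Agent-wise features rank $f$, so they reach reward $M$ from every start.

Pairwise features have dimension $11$, and $\bar g$ is positive at exactly $11$ joint actions. These form a basis. The seven with $a_4=0$ determine a quadratic in $a_1,a_2,a_3$, and the other four determine the affine coefficient of $a_4$. On this basis $f=\bar g$.

By Lemma 8 in Appendix E, an open set of starts converges to $(1,1,1,0)$. The last agent's credit for switching to $1$ tends to $-35$, while its true advantage tends to $M-18$.

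## 6 Conclusion

Under on-policy refitting, a reward model can be badly biased and still train the team to optimality. For pass/fail rewards, its worst-case cost is $\log\frac1{1-2\varepsilon}$ within a factor of two, up to lower-order terms. For graded rewards, the same quantity controls plateaus, while overlapping interaction groups can create permanent traps.

**Limitations and open directions.** Our results concern exact expectations and tabular natural-gradient updates. They bound training time rather than reward calls, and they do not cover PPO clipping or neural policies. The lower bounds in Theorems 3 and 6 use carefully correlated starts, so typical starts may do better. We do not know whether finite-batch COSAC can achieve sample complexity polynomial in $d$ and $\ell$.

## A Extended related work

**Policy gradients beyond realizability.** The closest work is Mei et al. (2023) and Lin et al. (2025). They prove that softmax policy gradient converges when the features preserve the reward ordering and satisfy additional inner-product conditions. The idea of tracking an order-preserving score through its covariance with the reward appears there. For the on-policy natural gradient, we obtain matching rates without additional feature conditions. Mousavi-Hosseini and Erdogdu (2026) give reward-query bounds polynomial in an inverse margin. Their model is contextual and sample-based, so the rates are not directly comparable.

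**Selection dynamics.** The identity $\dot J=\mathrm{Var}(\hat f)$ is a form of Fisher's (1930) fundamental theorem. Natural-gradient flows on exponential families and their moment-matching steps are treated by Ollivier et al. (2017). Zhang (2004) proves convergence of a related rank-based method for a class of decomposable objectives. The monotonicity argument in Proposition 5 is that of Dayan and Hinton (1997).

**Traps from on-policy fitting.** With agent-wise features, the full-support rest points of (1) satisfy $\mathbb E[f\mid a_k]=J$ for every $k$. These are Spohn's (2003) dependency equilibria of the common-interest game. Shi et al. (2026) study self-confirming traps caused by adapting a representation. In Theorem 7 the features are fixed.

## B Proof of Lemma 2

(a) This formula goes back to Jacobi; see Ben-Tal and Teboulle (1990). Let the $d$ columns of $\Psi$ span $\mathcal F$, let $P=\mathrm{diag}(\pi)$, and let $\Psi^{(i)}$ be $\Psi$ with column $i$ replaced by $f$. By Cramer's rule, the $i$th fitted coefficient is $\det(\Psi^\top P\Psi^{(i)})/\det(\Psi^\top P\Psi)$. Expanding both determinants by Cauchy–Binet gives the claim with $\mu_B=\det(\Psi_B)^2$. The right side of (1) is therefore bounded and smooth.

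(b) The first claim follows by integrating (1). The normal equations say that $\mathbb E_\pi[(f-\hat f)g]=0$ for $g\in\mathcal F$. They give (2), and also $\dot J=\mathbb E_\pi[f(\hat f-J)]=\mathrm{Var}_\pi(\hat f)$. Projection cannot increase variance.

(c) By (a), the flows are uniformly Lipschitz, and on a bounded interval each probability changes by a bounded factor. Every subsequential limit therefore keeps the support of $\pi^\circ$. The fits are bounded, so the normal equations pass to the limit, where they determine the fit on that support. The limit thus solves the restricted flow, whose solution is unique. ∎

## C Proofs for pass/fail rewards

### C.1 Proof of Theorem 3(i)

Lemma 2(b) gives $\frac d{dt}\log J\le1-J$, with equality under exact credit. If $J_t\to1$, integrating gives the lower bound. Otherwise the regret is infinite.

For the upper bound, suppose $g\in\mathcal F$ takes values in $[1,W_+]$ on successes and in $[1-W_-,0]$ on failures. Put $z_t=\mathbb E_{\pi_t}g$. Since $\mathbb E[fg]\ge\max(J,z)$, identity (2) gives
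$$
\dot z\ge J(1-z)\qquad\text{and}\qquad \dot z\ge(1-J)z. \tag{3}
$$

Let $\tau$ be the first time that $z\ge J_0$. Initially $1-z_0\le(1-J_0)W_-$. The first inequality in (3), with $J_t\ge J_0$, gives $\tau\le J_0^{-1}\log W_-$. The regret before $\tau$ is at most $(1-J_0)\tau$.

After $\tau$, the second inequality gives $1-J\le\frac d{dt}\log z$, and always $z\le W_+$. Therefore
$$
\mathrm{Reg}(\pi_0)\le\log\frac1{J_0}+\log W_++\frac{1-J_0}{J_0}\log W_-. \tag{4}
$$
If $\gamma>0$ and $g^*$ is a best uniform approximation to $f$, then $g=(g^*-\varepsilon)/\gamma$ allows $W_\pm=1/\gamma$. ∎

### C.2 Proof of Theorem 3(ii)

The upper bound follows from (i). For the lower bound we may assume $\ell>13$. By Lemma 2(c), we may also use an initial policy without full support, since it is a limit of starts with $J_0=1/2$.

*A dual certificate.* Linear programming duality gives
$$
\varepsilon=\max\{\langle c,f\rangle:c\perp\mathcal F,\ \|c\|_1\le1\},
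$$
with the unweighted inner product. Take a maximizer $c$ that is an extreme point, and let $Y$ be its support. Then $\|c\|_1=1$ and $\sum_ac(a)=0$.

Every $c'\perp\mathcal F$ supported in $Y$ is a multiple of $c$. Otherwise, subtracting a multiple of $c$ gives such a $c'\ne0$ with $\langle\mathrm{sgn}\,c,c'\rangle=0$. Then $c\pm tc'$ are feasible for small $t$, contradicting extremality.

For any policy with support $Y$, the normal equations now give $\pi(f-\hat f)=\kappa c$ for a scalar $\kappa$. Dividing by $\pi$ and pairing with $c$ yields
$$
\hat f=f-\frac{\kappa c}{\pi},\qquad \kappa=\frac{\langle c,f\rangle}S,\qquad S=\sum_{a\in Y}\frac{c(a)^2}{\pi(a)}\ge1. \tag{5}
$$
The last inequality is Cauchy–Schwarz. With this same $c$, formula (5) is valid for any real-valued reward.

*Reduction to four classes.* Let $\alpha$ and $\beta$ be the $|c|$-masses of $\{f=1,c<0\}$ and $\{f=0,c>0\}$. The classes $\{f=1,c>0\}$ and $\{f=0,c<0\}$ then have $|c|$-masses $\frac12-\beta$ and $\frac12-\alpha$. Hence $\alpha+\beta=\gamma/2$.

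If $\gamma=0$, the policy $\pi=|c|$ has $J=\frac12$ and $\hat f\equiv\frac12$. It never moves, so $\mathcal R=\infty$.

Assume now that $\gamma>0$. Take $\pi_0$ proportional to $|c|$ within each class. This property persists, because $\dot\pi=\pi(f-J)-\kappa c$. Let $x$ and $y$ be the probabilities of the classes defining $\alpha$ and $\beta$. Then
$$
\dot x=(1-J)x+\kappa\alpha,\qquad \dot y=-Jy-\kappa\beta,\qquad \dot J=J(1-J)-\varepsilon^2/S .
$$
Put $\delta=1/\ell$ and $T=2(\ell-\log\ell-7)$. Choose $J_0=\frac12$, $x_0=\alpha$ and $y_0=\delta$, except that $y\equiv0$ if $\beta=0$. Throughout, $0<\kappa\le\frac12\le J$. Thus, for $t\le T$,
$$
\alpha\le x_t\le2\alpha e^{t/2}\le\gamma e^{T/2}\le\delta,\qquad \gamma T\le\gamma e^{T/2}\le\delta .
$$

*The success rate stays near one half.* Write $u=J-x$ and $u'=1-J-y$. As long as $y\ge\beta$,
$$
S\le\frac1{4u}+\frac1{4u'}+\frac\gamma2\le\frac{1+\gamma/2}{4uu'},
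\qquad\text{so}\qquad
\frac{\varepsilon^2}S\ge\frac{(1-\gamma)^2uu'}{1+\gamma/2}\ge uu'-\gamma .
$$
Consequently
$$
\dot J\le(1-J)x+Jy+\gamma\le\dot x-\dot y+\gamma ,
$$
and integration gives $J_t\le\frac12+3\delta$.

If $\beta>0$, then $\frac d{dt}(y+\beta)\ge-J(y+\beta)$. Since $3\delta T\le6$,
$$
y_t+\beta\ge\delta e^{-T/2-6}=e\gamma>2\beta .
$$
So the condition $y\ge\beta$ cannot fail before time $T$. The regret up to $T$ is therefore at least $T(\frac12-3\delta)\ge\ell-\log\ell-13$. ∎

### C.3 Proof of Theorem 3(iii)

Let $s=\sum_ka_k$. By averaging over permutations, a best approximation can be taken affine in $s$. Its slope is at least $\gamma$, and its variation over the failures is at most $1-\gamma$.

For unanimity this gives $\gamma\le1/K$, which is attained by $(s-\frac{K-1}2)/K$. Applying (4) to $g=s-K+1$, with $W_+=1$ and $W_-=K$, gives $\mathcal R\le\ell+\log2$. Part (ii) supplies the matching lower bound.

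For majority it gives $\gamma\le2/(K+1)$, which is attained by $\frac12+Z/(K+1)$, where $Z=2s-K$. Put $\delta=1/\log K$ and $L=\log(\delta K)$. Use the exchangeable policy that gives $Z=-K,-1,1,K$ the respective probabilities
$$
\delta,\qquad\tfrac12-\delta,\qquad\tfrac12-\delta e^{-2L},\qquad\delta e^{-2L}.
$$
By symmetry the fit is affine in $Z$. Hence $\pi_t\propto\pi_0e^{\theta Z/K}$, with $\theta_0=0$ and $\dot\theta=K\,\mathrm{Cov}(f,Z)/\mathrm{Var}(Z)$.

For $0\le\theta\le2L$ we have $J=\frac12+O(\delta)$, and
$$
U:=\pi(|Z|=K)=(1+O(\delta))\frac{2\cosh(\theta-L)}K=O(\delta).
$$
Moreover, $\mathrm{Cov}(f,Z)\le(\frac12+O(\delta))(1+KU)$ and $\mathrm{Var}(Z)\ge U(1-U)(K-1)^2$. It follows that
$$
0<\dot\theta\le(\tfrac12+O(\delta))(1+e^{-|\theta-L|}).
$$
Reaching $\theta=2L$ takes time at least $(2-O(\delta))(2L-2)$. By Lemma 2(c), $\mathcal R\ge(2-o(1))\log K$, which matches (ii). ∎

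### C.4 Proof of Corollary 4

(a) We use the weight bound of Muroga et al. (1961). Let $\psi(a)$ list $d$ linearly independent indicator features. If $\ell<\infty$, the constraints $w^\top\psi\ge1$ on successes and $w^\top\psi\le0$ on failures define a nonempty polyhedron with a vertex. That vertex solves a nonsingular $0/1$ system, so Cramer's rule and Hadamard's inequality give $|w_i|\le d^{d/2}$. Apply (4) with $W_\pm=1+d^{d/2+1}$.

(b) This is Theorem 3(ii).

(c) The upper bound is (a). For the lower bound, multiply $2g^*-1$ by $(K+1)/\gamma$ and round its coefficients. This represents $f$ with integer weights $O(K/\gamma)$. Håstad (1994) gives weighted votes whose integer representations all need a weight $2^{\Omega(K\log K)}$, when $K$ is a power of two. Adding irrelevant agents covers other $K$. For these votes $\ell=\Omega(K\log K)$.

(d) Sherstov (2013) proves that some intersection of two halfspaces on $\{0,1\}^K$ has threshold degree $\Omega(K)$. Apply (b). ∎

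### C.5 Proof of Proposition 5

The distribution $q=\pi_n(1+\eta(f-J_n))$ has full support. So $\mathbb E_q\log\pi'$ has a unique maximizer among the policies $\pi'\propto\pi_ne^g$, characterized by matching the feature means of $q$. This maximizer is $\pi_{n+1}$. Jensen's inequality gives
$$
0\le\mathbb E_q\log\frac{\pi_{n+1}}{\pi_n}\le\log\big(1+\eta(J_{n+1}-J_n)\big),
$$
so $J_n$ is nondecreasing.

The two inequalities (3) become $1-z_{n+1}\le(1-\eta J_n)(1-z_n)$ and $z_{n+1}\ge(1+\eta(1-J_n))z_n$. The first shows that $z$ reaches $J_0$ within $\lceil\ell/(\eta J_0)\rceil$ steps, which contribute at most $1+(1-J_0)\ell/J_0$ to the sum. The second, with $\log(1+x)\ge\frac23x$ on $[0,1]$, bounds the remaining contribution by $\frac32(\ell+\log(1/J_0))$. ∎

## D Proof of Theorem 6

Let $\gamma$, $g^*$ and $c$ now refer to $\mathbf 1[f>v]$.

*Upper bound.* Assume $\gamma>0$. The function $g=(2g^*-1)/\gamma$ has the sign of $f-v$, and $1\le|g|\le2/\gamma$. While $|J-v|\le\Delta/2$, identity (2) shows that $z=\mathbb Eg$ satisfies
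$$
\dot z\ge\tfrac\Delta2\,\mathbb E|g|\ge\tfrac\Delta2\max(1,|z|).
$$
These times form an interval because $J$ is monotone. Integrating $dz/\max(1,|z|)$ over $[-2/\gamma,2/\gamma]$ bounds its length by $\frac4\Delta(1+\log(2/\gamma))$.

*Lower bound.* All implied constants below are absolute. We may assume that $\gamma^{1/4}$ is at most a small constant times $\Delta$. Otherwise the claim is trivial for large $C_0$.

Call a point of $\mathrm{supp}\,c$ *regular* if $c$ and $f-v$ have the same sign there, and *exceptional* otherwise. By Appendix C.2, the exceptional points have $|c|$-mass $\gamma/2$. Take $\pi_0\propto\omega$, where
$$
\omega=\frac c{f-v}\ \text{ on regular points},\qquad \omega=\frac{|c|}{\sqrt\gamma}\ \text{ on exceptional points}.
$$
By (5), $\pi_t\propto\omega e^{u_t}$ with $u_0=0$ and
$$
\dot u=f-v-\kappa'\frac c\omega e^{-u},\qquad \kappa'=\frac{\langle c,f-v\rangle}{\sum_a(c^2/\omega)e^{-u}} .
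$$
If $\gamma=0$, this is a rest point with $J=v$, and Lemma 2(c) gives $T_v=\infty$.

Assume $\gamma>0$. Let $m$ and $m'$ be the largest values of $|u|$ on regular and exceptional points. Put $H=\sum_{\rm regular}c\,(f-v)\ge\Delta/2$.

While $m\le1$ and $e^{m'}\le\gamma^{-1/4}$, the numerator of $\kappa'$ is $H+O(\gamma)$. Its denominator lies between $He^{-m}$ and $He^m+\gamma$. So $\kappa'=1+O(m+\gamma/\Delta)$. On regular points,
$$
\dot u=(f-v)(1-\kappa'e^{-u})=O(m+\gamma/\Delta),
$$
and on exceptional points $\dot u=O(1)$. Grönwall's inequality gives $m\le(\gamma/\Delta)e^{Ct}$ and $m'\le Ct$ for an absolute $C$. For small $c_0$, both conditions therefore persist up to time $c_0\ell_v$, with $m\le\gamma^{1/4}$.

On this interval $\sum\omega e^u\ge1/(2e)$. In the sum $\sum\omega e^u(f-v)$, the regular points contribute $O(\gamma+m)$, because $\sum_ac(a)=0$. The exceptional points contribute $O(\gamma^{1/4})$. Hence $|J-v|=O(\gamma^{1/4})\le\Delta/4$, and Lemma 2(c) completes the proof. ∎

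## E Proof of Theorem 7

A positive affine change of the reward only rescales time, so we normalize rewards as convenient.

### E.1 Sunflowers are safe

First let the groups be disjoint. Merging each group into one agent makes $\mathcal F$ agent-wise. Take $f=h\circ g$ with values in $[0,1]$, and suppose that $v=\lim J_t<\max f$.

Subtract a constant from $g$ so that it is positive on $\{f\ge v\}$ and negative elsewhere. Since $J_t$ increases to $v$, for large $t$ the function $(f-J_t)g$ is nonnegative everywhere and bounded away from zero on $\{f\ne v\}$. Integrating (2) gives
$$
\int_0^\infty\pi_t(f\ne v)\,dt<\infty. \tag{6}
$$

By Lemma 2(b), $q_t\propto\pi_t/\pi_0$ is a product distribution. It is within a factor $\rho=\max\pi_0/\min\pi_0$ of $\pi_t$. Let $a^*$ maximize $g$. Replacing $a_k$ by $a_k^*$ never lowers $f$, so
$$
\pi_t(f<v\mid a_k=a_k^*)\le\rho^2q_t(f<v\mid a_k=a_k^*)\le\rho^2q_t(f<v)\le\rho^3\pi_t(f<v).
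$$
Applying (2) to $\mathbf 1[a_k=a_k^*]$ gives
$$
\frac d{dt}\log\pi_t(a_k=a_k^*)\ge\mathbb E[f-v\mid a_k=a_k^*]\ge-\rho^3\pi_t(f<v).
$$
By (6), these marginals stay bounded away from zero. Comparison with $q_t$ shows that $\pi_t(a^*)$ does too. This contradicts (6), because $f(a^*)>v$.

For a general sunflower, condition on the actions $b$ of the agents common to all groups. The regression splits into a separate problem for each $b$, and each conditional policy follows the flow just analyzed. If $b$ is part of an optimal joint action, then $\frac d{dt}\log\pi_t(b)\to\max f-\lim J_t$. Probabilities are bounded, so this limit must be zero. ∎

### E.2 Self-confirming fits

**Lemma 8.** *Let $\bar g\in\mathcal F$. Suppose a unique basis $B_0$ maximizes $\sum_{a\in B}\bar g(a)$, and that $f=\bar g$ on $B_0$. Then, from a nonempty open set of starts, $\hat f_t\to\bar g$ and $\pi_t$ concentrates on the maximizers of $\bar g$.*

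*Proof.* Put $\xi=\sum_{B\ne B_0}w_B/w_{B_0}$. Lemma 2(a) gives $\|\hat f-\bar g\|_\infty=O(\xi)$. For some $\sigma>0$ and every $B\ne B_0$,
$$
\frac d{dt}\log\frac{w_B}{w_{B_0}}=\sum_B\hat f-\sum_{B_0}\hat f\le-\sigma+O(\xi).
$$
So $\xi$ decays exponentially once it is small enough. This condition is open, and $\pi_0\propto e^{T\bar g}$ satisfies it for large $T$. Integrating (1) gives the concentration. ∎

### E.3 All other structures are unsafe

Call two agents *adjacent* if they share a group. Given a set $V$ of agents, let $Y_V$ be the joint actions in which members of $V$ play $0$ or $1$ and all other agents play $0$. Let $D(a)$ count the agents that violate this requirement, so $D\in\mathcal F$.

In both cases below, the maximum reward $M$ is arbitrarily large, while $\min f$ and $\lim J_t$ do not depend on $M$. Normalizing to $[0,1]$ and using the monotonicity of $J$ then proves the theorem.

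**Case 1: some set of pairwise adjacent agents lies in no group.** Take a minimal such set $V$. Then $|V|\ge3$, and each proper subset of $V$ lies in a group. On the cube $Y_V$, the features are exactly the functions whose sums over even and odd points agree.

Fix an even point $a^\dagger$. Values on $Y'=Y_V\setminus\{a^\dagger\}$ are free and determine the value at $a^\dagger$. Order $Y'$ so that it begins with two odd points followed by three even points. The indicator of the first two points extrapolates to $2$ at $a^\dagger$. The indicator of the first five extrapolates to $-1$.

Small perturbations give two features $g_0$ and $\bar g_0$, both strictly decreasing along this order. On $Y_V$, the point $a^\dagger$ is the strict maximizer of $g_0$ and the strict minimizer of $\bar g_0$.

Obtain $\bar g$ from $\bar g_0$ by subtracting a large multiple of $D$ and adding a small agent-wise function that breaks all ties. The unique maximum-weight basis is found greedily. It has the form $B_0=Y'\cup B'$, with $B'$ outside $Y_V$.

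Let $g\in\mathcal F$ equal $g_0$ on $Y'$ and take lower values on $B'$, ordered as those of $\bar g$. Then $g(a^\dagger)>\max_{B_0}g$. Choose a nondecreasing $h$ with $h\circ g=\bar g$ on $B_0$ and $h=M$ above $\max_{B_0}g$. For $f=h\circ g$, Lemma 8 gives an open set of starts with $J_t\to\max\bar g$, although $f(a^\dagger)=M$.

**Case 2: every set of pairwise adjacent agents lies in a group.** Some agent lies in at least two groups but not in all. Relabel it as agent 1. The union of two of its groups lies in no group, so agent 1 has two nonadjacent neighbors, which we call 2 and 3. A group omitting agent 1 contains an agent not adjacent to it, which we call 4.

The trap is an instance of Simpson's paradox, with agent 4 as the confounder. Put $V=\{1,2,3,4\}$ and $x_i=\mathbf 1[a_i=1]$, and define
$$
g=3x_1(x_2+x_3)+5(1-x_1)+4x_4-11D\in\mathcal F.
$$
Let $f$ be the following nondecreasing function of $g$.

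| $g$ | $<0$ | $0$ to $3$ | $4$ | $5$ to $9$ | $10$ |
|---|---|---|---|---|---|
| $f$ | $-3$ | $-2$ | $-1$ | $0$ | $M$ |

Thus $f=-3$ outside $Y_V$, and $f=0$ on $Y_0=Y_V\cap\{x_1=0\}$. Write points of $Y_V$ as bit strings, and let $o=1001$, $b=1100$ and $b'=1010$.

Consider starts whose probabilities are within a factor two of the following values:

- $1/8$ on each point of $Y_0$;
- $\delta$ on $o$;
- $\delta^2$ on $1000$, $b$ and $b'$;
- $\delta^3$ on every other joint action.

For small $\delta$ this set has nonempty interior. Implied constants below may depend on $f$ and $\mathcal F$, but not on $\delta$ or $t$.

Put $r=\pi_t/\pi_0$ and $r_D=\mathbb E_{\pi_t}D/\mathbb E_{\pi_0}D$, omitting $r_D$ if $D\equiv0$. We claim that, for small $\delta$, the following bounds hold forever:
$$
\tfrac12\le r\le2\text{ on }Y_0,\qquad r(o)\le2,\qquad r(b),r(b')\le2r(o),\qquad r_D\le2\min\{r(b),r(b')\}. \tag{7}
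$$
They hold strictly at time zero. Suppose they hold up to time $t$.

Recall that $\log r\in\mathcal F$. Since agents 1 and 4 are not adjacent, the factor by which $r$ changes when $x_4$ flips does not depend on $x_1$. By (7), this factor lies in $[\frac14,4]$ throughout $Y_V$. Since agents 2 and 3 are not adjacent, $r(1110)r(1000)=r(b)r(b')$. Therefore
$$
r(1000)\asymp r(o),\qquad r(1101)\asymp r(b),\qquad r(1011)\asymp r(b'),
$$
and both $r(1110)$ and $r(1111)$ are $O(\min\{r(b),r(b')\})$. The probability outside $Y_V$ is at most $\mathbb E_{\pi_t}D=O(\delta^3r_D)$.

It follows that $o$ carries a $1-O(\delta)$ share of the probability outside $Y_0$. The points $b$ and $b'$ carry such shares of $\{x_1x_2=1\}$ and $\{x_1x_3=1\}$, respectively. The normal equations for $x_1$, $x_1x_2$ and $x_1x_3$, together with the boundedness of $\hat f$, give
$$
\hat f(o)=-1+O(\delta),\qquad \hat f(b)=-2+O(\delta),\qquad \hat f(b')=-2+O(\delta).
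$$
Also $J=O(\delta)$, and (2) gives $\frac d{dt}\log r_D=-3-J$. Hence $r(o)\le e^{-t/2}$, and the last three bounds in (7) hold with $1$ in place of $2$.

Finally, $\mathbb E\hat f^2\le\mathbb Ef^2=O(\delta e^{-t/2})$. Points of $Y_0$ have probability bounded below, so $|\hat f-J|=O(\sqrt\delta\,e^{-t/4})$ there. Integration gives $|\log r|=O(\sqrt\delta)$ on $Y_0$.

All bounds in (7) thus remain strict, and by continuity they hold for all time. In particular $J_t\to0$, while $f(1111)=M$. ∎
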